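# The arrow of time in the synchronous asymmetric Sherrington–Kirkpatrick model with unknown couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy production of a disordered system measures how easily its trajectories are told from their reversals by an observer who knows every coupling. An experimenter usually knows none of them. Here we determine how long an observer without this knowledge must watch the asymmetric Sherrington–Kirkpatrick model to tell in which direction a recording runs. The model has $N$ spins, Gaussian couplings, synchronous updates and no external fields. It first relaxes unobserved for a superlogarithmic but subpolynomial time. In the disordered phase, from a uniformly random start and at any temperature including zero, order $N^{1/3}$ steps are necessary and sufficient. We obtain the exact limiting error probability and show that a parameter-free cubic statistic of the overlaps attains it. At high temperature the same holds in the exact steady state. In the ordered phase, at positive temperature and from an aligned start, a number of steps independent of $N$ suffices.

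## Introduction

Entropy production has an operational meaning: it is the evidence that a trajectory provides about the direction of time [1–3]. This has motivated measurements of irreversibility in large biological networks, for which the asymmetric Sherrington–Kirkpatrick (SK) model serves as a benchmark [4,5]. Aguilera, Igarashi and Shimazaki [6] calculated the steady-state entropy production of this model in the thermodynamic limit. They found it to be extensive in both phases, and largest for disordered, nearly deterministic dynamics.

That calculation compares the forward and reversed path probabilities at fixed couplings, and then averages over the couplings. An observer who does not know the couplings must take these steps in the opposite order. The relevant object is then the configurational average of the path probability itself. How long must a recording be before this averaged law differs from its own reversal?

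Earlier work does not answer this question. General estimators learn the irreversibility from long records [5]. Recent studies of detection concern finite temporal resolution [7] or translation-invariant Gaussian fields [8]. Dynamical mean-field theory [9] and its rigorous versions [10,11] describe a typical spin over a fixed time interval. Under synchronous updates the stationary mean-field spin is exchangeable in time, so it shows no arrow in either phase. We know of no previous threshold for this problem.

We show that in the disordered phase the threshold is $N^{1/3}$ steps, and we find the limiting likelihood ratio there. The exponent is that of the transition between Wishart and Gaussian matrices [12,13], whose critical window was computed by Rácz and Richey [14]. Those results concern independent Gaussian vectors with an explicit Gram density. Here the vectors are binary, they are generated by one reused matrix, and an unobserved past has to be summed out. The optimal test turns out to be a matrix analogue of the classical third-moment tests of reversibility [15,16].

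We first define the problem and state the results for the disordered phase, the exact steady state and the ordered phase. We then discuss their meaning and limits. The Supplementary Notes contain the proofs.

## Results

### Model and recordings

The state at time $u$ is $s_u\in\{-1,1\}^N$. Given $s_{u-1}$, the spins $s_{i,u}$ are independent, with means $\tanh(\beta\sum_jJ_{ij}s_{j,u-1})$. All $N^2$ couplings are independent Gaussians with mean $J_0/N$ and variance $\Delta J^2/N$. The parameters $J_0\ge0$, $\Delta J>0$ and $\beta\in(0,\infty]$ are fixed. With $z$ standard normal, put

$$\phi(x)=\tanh(\beta\Delta J\,x),\quad a=\mathbb E[z\phi(z)],\quad j_0=J_0/\Delta J,\quad \mu=a^2,\quad \lambda=j_0a.\tag{1}$$

At $\beta=\infty$ we take $\phi=\operatorname{sign}$. We always have $0<\mu\le2/\pi$. The critical line of [6] is $\lambda=1$. The disordered phase is $\lambda<1$ and the ordered phase is $\lambda>1$.

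The initial state $s_0$ is independent of the couplings. The network relaxes for $L$ steps, where

$$L/\log N\to\infty,\qquad L=N^{o(1)}.\tag{2}$$

We then record $s_L,\dots,s_n$, with $n=L+t$. Let $\mathsf P$ be the law of the recording averaged over the couplings, and let $\mathsf P^r$ be the law of the reversed recording. A fair coin decides which of the two versions the observer sees. The smallest possible probability of guessing wrongly is $\frac12(1-\mathrm{TV}(\mathsf P,\mathsf P^r))$, where TV is the total variation distance.

### The disordered phase

Define the $t\times t$ matrix of overlap increments and a constant $\kappa$ by

$$D_{uv}=\frac{s_{u-1}\cdot s_{v-1}-s_u\cdot s_v}{N}\quad(L<u,v\le n),\qquad \kappa=\frac{\mu^4}{(1+\mu)(1+\mu+\mu^2)}.\tag{3}$$

**Theorem 1.** *Let $\lambda<1$, let $s_0$ be uniform, and assume (2). Suppose that $t\le N^{1/3+o(1)}$ and $t^3/N\to c\in[0,\infty]$. Then*

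$$\mathrm{TV}(\mathsf P,\mathsf P^r)\to\operatorname{erf}\sqrt{\kappa c/8}.\tag{4}$$

*The test that answers "forward" when $\operatorname{tr}D^3>0$ attains the smallest limiting error probability. If $c<\infty$, then under $\mathsf P$*

$$\log\frac{\mathsf P}{\mathsf P^r}=\frac{\mu^2N}{6}\operatorname{tr}D^3+o_P(1)\ \Longrightarrow\ \mathcal N(\kappa c/2,\ \kappa c).\tag{5}$$

The mechanism is as follows. To leading order, the overlaps at each fixed lag form a Gaussian autoregressive chain with coefficient $\mu$, and such chains are reversible. The first correction couples the three overlaps among three times. There are of order $t^3$ such triangles, and each contributes a variance of order $1/N$ to the log-likelihood. The part of this correction that is odd under reversal is the statistic in (5). The proof is in Supplementary Notes 1–4.

### The exact steady state

At high temperature the relaxation period can be replaced by the stationary distribution of the finite system.

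**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\beta(J_0+\Delta J)\le c_0$, and let the recording start from the stationary distribution of the sampled couplings. Then the conclusions of Theorem 1 hold. Moreover, (4) holds without any upper bound on $t$.*

The proof is in Supplementary Note 5.

### The ordered phase

**Theorem 3.** *Let $\lambda>1$ and $\beta<\infty$, let $s_0=(1,\dots,1)$, and assume (2). Then*

$$\lim_{t\to\infty}\ \liminf_{N\to\infty}\ \mathrm{TV}(\mathsf P,\mathsf P^r)=1.$$

In this phase each spin has its own magnetization. Its response and its noise depend on that magnetization in different ways. This mismatch makes the Gaussian fluctuations themselves irreversible. Supplementary Note 6 constructs a test that detects it.

## Discussion

In the disordered phase, the entropy production found in [6] is $N\beta\Delta J\,a$ per step. At this rate, an entropy of order $N^{4/3}$ is produced before an observer without the couplings can tell the direction of time. On the other hand, such a recording contains only of order $N^{4/3}$ bits, far fewer than the number of couplings. The arrow therefore becomes visible long before the network can be reconstructed.

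Visibility and dissipation depend on the parameters differently. As $\beta\to\infty$ within the disordered phase, the entropy production diverges, while $\kappa$ increases only to about $0.049$. Even for deterministic dynamics, a 5% error requires $t\approx6N^{1/3}$. At high temperature $\kappa\sim(\beta\Delta J)^8$, whereas the entropy production per spin is of order $(\beta\Delta J)^2$. The constant $\kappa$ does not depend on $J_0$, so it gives no warning of the transition. Beyond the transition, the required recording length drops to order one.

Our results do not cover the critical line, external fields or asynchronous updates. Outside the high-temperature regime they concern the relaxation protocol (2), not the exact stationary distribution. Equation (5) gives convergence in law, and we make no claim about the mean of the log-likelihood ratio.

---

# Supplementary Information

## Supplementary Note 1: A regression form of the averaged dynamics

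Notes 1–4 assume the hypotheses of Theorem 1. Put

$$\eta=N^{-1/6},\qquad K=\max(\log N,L,n\eta^2)=N^{o(1)}.$$

We write $X\lesssim Y$, or $X=O_*(Y)$, if $|X|\le K^CY$ for large $N$. Here $C$ denotes constants independent of $N$. Thus $n\lesssim\eta^{-2}$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. "With high probability" (whp) means with probability tending to one.

We add an index $*$, placed before $0$, with $s_*=(1,\dots,1)$. Let $S$ be the matrix with rows $s_*,s_0,\dots,s_n$ and columns $x_i$. Define $Q$ and $W$ by

$$Q=SS^\top/N=I+\eta^3W.$$

The matrix $W$ has zero diagonal. The subscript $<u$ restricts to indices below $u$.

Let $\mathcal T$ take the strictly lower triangular part of a matrix. It contracts the Frobenius norm and has norm $O(\log n)$ for the other two norms [17]. Define a shift $\mathcal A$ by

$$(\mathcal AX)_{uv}=\mu X_{u-1,v-1},\quad(\mathcal AX)_{u*}=\lambda X_{u-1,*},\quad(\mathcal AX)_{*v}=\lambda X_{*,v-1}\qquad(u,v\ge1),$$

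with all other entries zero. Put $\rho=\max(\mu,\lambda)<1$. Then $\mathcal A^k$ has norm at most $3\rho^k$ for all three norms, so $(1-\mathcal A)^{-1}$ is bounded. Set

$$A=\mathcal AW,\qquad B=\mathcal TA-\eta^3\mathcal T\big((\mathcal TA)A\big),\qquad\theta_u=\eta^3\sum_{v<u}B_{uv}s_v.$$

The vector $\theta_u$ depends only on $s_{<u}$, and $\theta_0=0$. Hence

$$R(s)=\prod_{u=0}^n\prod_{i=1}^N\frac{e^{\theta_{i,u}s_{i,u}}}{2\cosh\theta_{i,u}}$$

is a probability law on trajectories.

Call a trajectory, or a segment of it together with $s_*$, *regular* if:

- (a) $\max|W_{uv}|\le K^2$;
- (b) $\|W\|\le K^{C_0}\eta^{-1}$;
- (c) $\big|N^{-1}\sum_i(y\cdot x_i)^4-3+2\sum_vy_v^4\big|\le\eta^{1/4}$ for every real unit vector $y$.

Regularity passes to segments and is invariant under reversal. If $s_{<u}$ satisfies (a), then

$$|B_{uv}|\lesssim1,\quad\|Q_{<u}-I\|_F\lesssim\eta,\quad|\theta_{i,u}|\lesssim\eta,\quad\sum_i\theta_{i,u}^2\lesssim\eta^{-2}.\tag{S1}$$

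If it also satisfies (c), then

$$\sum_i\theta_{i,u}^4\lesssim\eta^2,\qquad\sum_i\theta_{i,u}^6\lesssim\eta^4.\tag{S2}$$

We will use the following standard bound. Suppose the rows of a square matrix $X$ of size $n+2$ satisfy $\mathbb E[e^{y\cdot X_u}\mid\text{past}]\le e^{|y|^2}$. Then $y^\top Xy'$ is subgaussian for unit vectors $y,y'$, and a net argument gives

$$\mathbb E\|X\|^p\le C_p\,n^{p/2}.\tag{S3}$$

**Lemma 1.** *For a suitable $C_0$, the trajectory is regular whp under $R$.*

*Proof.* Define strictly lower triangular matrices by $Z_{uv}=\eta^3(s_u-\tanh\theta_u)\cdot s_v$ and $\mathcal E_{uv}=\eta^3(\tanh\theta_u-\theta_u)\cdot s_v$. Since $\eta^3\theta_u\cdot s_v=(BQ)_{uv}$,

$$\mathcal T(W-A)=Z+\eta^3\mathcal T\big(BW-(\mathcal TA)A\big)+\mathcal E,\qquad\sum_v\mathcal E_{uv}^2\le\|Q_{<u}\|\sum_i\theta_{i,u}^6.\tag{S4}$$

**(i) Entries.** By Hoeffding's inequality, all $|Z_{uv}|\le K$ whp. If $s_{<u}$ satisfies (a), the last two terms of the identity in (S4) have entries $\lesssim\eta$ in row $u$. Hence $|W_{uv}|\le\rho K^2+K+1\le K^2$, and (a) follows by induction.

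**(ii) Operator norm.** Apply (S3) to $Z$, with its rows set to zero after the first failure of (a). This gives $\|Z\|\lesssim\eta^{-1}$ whp. The other two terms have Frobenius norm $\lesssim n\eta\lesssim\eta^{-1}$. Inverting $1-\mathcal A$ gives (b). Consequently $\|B\|\lesssim\eta^{-1}$.

**(iii) Fourth moments.** Couple $S$ to a matrix $S^0$ that has the same row $*$ and independent uniform signs elsewhere. We can arrange that each entry differs with conditional probability at most $|\theta_{i,u}|$. By (a) and (b),

$$\sum_u|\theta_{i,u}|\le(n+2)\eta^3\|B\|\lesssim1,\qquad\sum_i|\theta_{i,u}|\lesssim N\eta^2.$$

A count of successive events exceeds $(e-1)$ times the sum of their conditional probabilities by more than $x$ with probability at most $e^{-x}$. So whp $S-S^0$ has $\lesssim1$ nonzero entries per column and $\lesssim N\eta^2$ per row. The Schur test gives $\|S-S^0\|^2\lesssim N\eta^2$. Therefore $N^{-1}\sum_i(y\cdot(x_i-x_i^0))^4\lesssim\eta^2$ for all unit $y$.

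The vectors $\psi_i=(1,(x^0_{iv}x^0_{iw})_{v<w})$ are independent and isotropic, with squared norm $O(n^2)$. By the matrix Bernstein inequality [18], $\|N^{-1}\sum_i\psi_i\psi_i^\top-I\|\lesssim n/\sqrt N\lesssim\eta$ whp. Now $(y\cdot x_i^0)^2$ is a linear form in $\psi_i$ whose coefficient vector has squared norm $3-2\sum_v y_v^4$. The triangle inequality in $\ell^4$ gives (c). ∎

**Lemma 2.** *Let $P$ be the law of $(s_0,\dots,s_n)$ averaged over the couplings. Then $\mathrm{TV}(P,R)\to0$.*

*Proof.* The likelihood factorizes over the rows of $J$. Under $P$, the spins $s_{i,u}$ are therefore independent given $s_{<u}$. Call their means $\bar s_{i,u}$. We expand them for a regular past by the cavity method for the perceptron [19].

**(i) Cavity fields.** Fix $i$ and $u\ge1$, and write $x_v=s_{i,v}$ and $U=\{1,\dots,u-1\}$. For the given states, the fields $h_v=(Js_{v-1})_i/\Delta J$, $1\le v\le u$, have a Gaussian prior. Its mean is $\nu_v=j_0Q_{v-1,*}$ and its covariance is $I+E$, where $E_{vw}=\eta^3W_{v-1,w-1}$. Thus

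$$|\nu_v|,\ |E_{vw}|\lesssim\eta^3,\qquad\|E\|\lesssim\eta^2.$$

For $V\subset U$, let $\langle\cdot\rangle_V$ be this prior reweighted by $\prod_{w\in V}(1+x_w\phi(h_w))$. Then $\bar s_{i,u}=\langle\phi(h_u)\rangle_U$. For $v\notin V$, put $y_v^V=\langle h_v\rangle_V$. We take $\beta<\infty$. The estimates are uniform as $\beta\to\infty$ at fixed $E$ and $\nu$, so they extend to $\beta=\infty$.

Write $h_v=h'+\tau z$, where $h'$ is affine in $(h_w)_{w\in V}$ and $z$ is an independent standard normal. The prior variance of $h'$ is $1-\tau^2\lesssim\eta^4$. The weight is log-concave. Such a weight does not increase the centered absolute moments, of order at least one, of a linear function of a Gaussian vector [20, Theorem 5.1]. Hence $\langle|h'-y_v^V|^p\rangle_V\lesssim\eta^{2p}$ for $p=2,3$.

The function $x\mapsto\mathbb E\phi(x+\tau z)$ is odd, has a bounded third derivative, and has slope $a+O(1-\tau^2)$ at zero. With $y=y_v^V$, we get

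$$\langle\phi(h_v)\rangle_V=ay+O_*(|y|^3+\eta^6),\qquad\langle\phi'(h_v)\rangle_V=a+O_*(y^2+\eta^4).\tag{S5}$$

Gaussian integration by parts gives

$$y_v^V=\nu_v+\sum_{w\in V}E_{vw}\frac{x_w\langle\phi'(h_w)\rangle_{V\setminus w}}{1+x_w\langle\phi(h_w)\rangle_{V\setminus w}}.$$

If the cavity fields of all smaller sets have modulus at most $\eta^{1/2}$, each fraction has modulus at most 2. By induction on $|V|$, all cavity fields are $\lesssim\eta$. Inserting (S5) yields

$$y_v^V=\nu_v+\sum_{w\in V}E_{vw}\big(ax_w-\mu y_w^{V\setminus w}\big)+O_*\Big(\eta^5+\eta^3\sum_{w\in V}(y_w^{V\setminus w})^2\Big).\tag{S6}$$

**(ii) Iteration.** In the following matrix products, all sums run over $U$. Put $p=\nu+aEx$. In Euclidean norm,

$$|p|\lesssim\eta,\qquad|Ep|\lesssim\eta^3,\qquad|E^2p|\lesssim\eta^5.$$

Let $\omega_k$ be the maximum of $|y_v^V-p_v|$ over $v\notin V$ and $|U\setminus V|\le k$. Then $\omega_4\lesssim\eta$, and (S6) gives $\omega_k\lesssim\eta^3+\eta\omega_{k+1}$ for $k\le3$. Hence $\omega_2\lesssim\eta^3$. Two more uses of (S6), with $E_{ww}=0$, give

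$$y_w^{U\setminus w}=p_w-\mu(Ep)_w+O_*(\eta^4),\qquad y_u^U=p_u-\mu(Ep)_u+O_*(\eta^5).$$

By the definition of $B$,

$$a\big(p_u-\mu(Ep)_u\big)=\theta_{i,u}+r_i,\qquad r_i=\mu\nu_u\sum_{w\in U}\nu_ws_{i,w}.$$

Here $|r_i|\lesssim\eta^4$ and $\sum_ir_i^2\le N\|Q_{<u}\|\nu_u^2|\nu|^2\lesssim\eta^4$. So (S5) and (S2) give $|\bar s_{i,u}|\lesssim\eta$ and

$$\sum_i(\bar s_{i,u}-\tanh\theta_{i,u})^2\lesssim\eta^4.$$

**(iii) Conclusion.** Let $\tilde P$ use the transitions of $P$ when the past is regular, and those of $R$ otherwise. By the chain rule, the relative entropy of $R$ with respect to $\tilde P$ is $\lesssim n\eta^4\to0$. Also $\tilde P=P$ on regular trajectories. Pinsker's inequality and Lemma 1 finish the proof. ∎

## Supplementary Note 2: Gaussian comparison for the overlaps

Call a real polynomial $F$ of a matrix *tame* if $F(X)=\sum_{k=1}^{C}\eta^kF_k(X,\dots,X)$, where each $F_k$ is multilinear and

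$$|F_k(X_1,\dots,X_k)|\lesssim\|X_l\|_1\prod_{m\ne l}\|X_m\|\qquad\text{for every }l.$$

Examples are traces of expressions built from $\eta X$ by products, transposes, $\mathcal A$, $\mathcal T$, diagonal parts and multiplication by fixed bounded matrices. A tame $F$ satisfies

$$|\nabla^kF(X)[H,\dots,H]|\lesssim\eta^k\|H\|_1\|H\|^{k-1}(1+\eta\|X\|)^C.\tag{S7}$$

Note that $\|H\|_1\lesssim\eta^{-1}\|H\|_F$. So where $\|X\|\lesssim\eta^{-1}$, the gradient is $\lesssim1$ and the Hessian is $\lesssim\eta$, both with respect to the Frobenius norm.

Let $G$ be strictly lower triangular with independent standard normal entries. Define

$$W_1(Y)=(1-\mathcal A)^{-1}(Y+Y^\top),\qquad\mathsf W=W_1(G).$$

The diagonals of $\mathsf W$ at positive lags, and its column $*$, are independent autoregressive chains. Their coefficients are $\mu$ and $\lambda$ respectively.

**Lemma 3.** *For tame $F$ there are constants $\delta_N$ such that, uniformly for bounded $\tau$,*

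$$\mathbb E_R\,e^{\mathrm i\tau F(W)}-\mathbb E\,e^{\mathrm i\tau(F(\mathsf W)+\delta_N)}\to0,\qquad\delta_N^2\le C\frac{n^3}{N}\,\mathbb E\|\nabla F(\mathsf W)\|_F^2.$$

*Proof.* **(i) Whitening.** Let $\Sigma_u$ be the conditional covariance of the row $Z_u$. For a regular past, Cauchy–Schwarz, (c) and (S2) give $\|\Sigma_u-Q_{<u}\|\lesssim\eta^4$. Hence

$$\Sigma_u^{1/2}=I+\tfrac12\eta^3W_{<u}+O_*(\eta^4).$$

In that case put $Y_u=Z_u\Sigma_u^{-1/2}$. Otherwise let $Y_u$ be a fresh standard Gaussian row. The bound (S3) applies to $Y$. By (S4) and (S2), whp

$$\mathcal T(W-\mathcal AW)=Y+\eta^3\mathcal T\big[(\mathcal TA)(W-A)+\tfrac12YW\big]+O_*(\eta)$$

in Frobenius norm. The middle term is $\lesssim1$, so $\|W-W_1(Y)\|_F\lesssim1$. Substituting $W_1(Y)$ for $W$ in that term gives

$$W=W_1(Y)+\eta^3W_2(Y)+O_*(\eta).$$

Here $W_2$ is quadratic, is built from the operations listed above, and satisfies $\|W_2(Y)\|_F\le C\|Y\|\|Y\|_F$. By Taylor's formula, whp

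$$F(W)=F(W_1(Y))+\tilde F(Y)+O_*(\eta),\qquad\tilde F=\eta^3\nabla F(W_1)[W_2].$$

Both $F\circ W_1$ and $\eta^{-2}\tilde F$ are tame.

**(ii) Lindeberg replacement.** We replace the rows of $Y$ by those of $G$, starting from the last. Given a regular past, $Y_u=\sum_i\xi_i\alpha_i$. The variables $\xi_i=s_{i,u}-\tanh\theta_{i,u}$ are independent, centered and bounded. The vectors $\alpha_i$ are fixed, with $|\alpha_i|\lesssim\eta^2$.

Replace the $\xi_i$ one at a time by Gaussians of the same variance. Since $Y_u$ has identity covariance, this produces a standard Gaussian row. Each replacement moves $Y$ in a direction of rank one. By (S7), and by (S3) for the intermediate matrices, it changes the expectation of $e^{\mathrm i\tau(F\circ W_1+\tilde F)}$ by $\lesssim\eta^3|\alpha_i|^3\lesssim\eta^9$. The total error is $\lesssim nN\eta^9\lesssim\eta$.

Finally, the Gaussian Poincaré inequality gives $\operatorname{Var}\tilde F(G)\lesssim\eta^4$. Take $\delta_N=\mathbb E\tilde F(G)$. Its bound follows from Cauchy–Schwarz. ∎

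Lemma 3 has two consequences for tame $F$, under $R$.

- **(F1)** $\eta^2\big(F(W)-\mathbb EF(\mathsf W)\big)=o_P(1)$.
- **(F2)** Let $\Pi$ be a coordinate projection that deletes $\lesssim1$ indices. Then $F(W)-F(\Pi W\Pi)\lesssim1$ on regular trajectories. If $F$ is odd, this difference is $o_P(1)$.

For (F1), the gradient of $\eta^2F$ is $\lesssim\eta^2$, so both its Gaussian variance and its $\delta_N$ tend to zero.

For (F2), telescope the difference so that each term has one argument $X-\Pi X\Pi$. This argument has rank $\lesssim1$, and we put the trace norm on it. The difference is then $\lesssim1$ and its gradient is $\lesssim\eta$. Again the Gaussian variance and $\delta_N$ tend to zero. For odd $F$ the Gaussian mean is zero.

## Supplementary Note 3: The probability of a recording

Let $\Pi_k$ delete the indices $0,\dots,k-1$, and put $W^{(k)}=\Pi_kW\Pi_k$.

**(i) Expansion of $R$.** Use $\log\cosh\theta=\theta^2/2-\theta^4/12+O(\theta^6)$, together with (S2) and (c). Uniformly on regular trajectories,

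$$\log\big(2^{N(n+1)}R\big)=\operatorname{tr}BW-\tfrac12\operatorname{tr}BQB^\top+\tfrac14\eta^6\sum_u(BB^\top)_{uu}^2+o(1).$$

Sorting by degree in $W$ gives

$$\log\big(2^{N(n+1)}R\big)=H_2(W)+H_3(W)+\eta^2H_4(W)+o(1),\tag{S8}$$

where $H_2=\frac12\operatorname{tr}AW-\frac14\operatorname{tr}A^2$ and

$$\begin{aligned}H_3&=\eta^3\sum_u\sum_{v,w<u}\big(A_{uv}A_{vw}A_{wu}-A_{uv}A_{vw}W_{wu}-\tfrac12A_{uv}W_{vw}A_{wu}\big)\\&=\eta^3\big(\tfrac13\operatorname{tr}A^3-\tfrac12\operatorname{tr}A^2W\big).\end{aligned}$$

The polynomial $H_4$ collects all degrees $k\ge4$. It is tame, because a term of degree $k$ in the expansion carries the factor $\eta^{3(k-2)}\le\eta^{k+2}$.

**(ii) Gaussian marginals.** Write $X_{k,d}=W_{k,k+d}$ for $1\le d\le n-k$, and $X_{k,*}=W_{k*}$. Put $\mu_d=\mu$, $\mu_*=\lambda$ and $\sigma_{k,d}^2=\sum_{l=0}^k\mu_d^{2l}$.

The function $e^{H_2}$ is exactly the density of $\mathsf W$ relative to independent standard normal entries. Its marginal on the indices $\{*,k,\dots,n\}$ has relative density

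$$f_k=e^{H_2(W^{(k)})}\prod_d\sigma_{k,d}^{-1}\exp\big[\tfrac12(1-\sigma_{k,d}^{-2})X_{k,d}^2\big].$$

**Lemma 4.** *There is a strictly positive measure $M$ on recordings, of mass at most one, such that $\sum|\mathsf P-M|\to0$. Uniformly on regular recordings,*

$$\log\big(2^{N(t+1)}M\big)=\log f_L+H_3(W^{(L)})+\eta^2H_4(W^{(L)})+o(1).\tag{S9}$$

*Proof.* **(iii) Definition of $M$.** Let $R_L$ be the law $R$ started afresh at time $L$, so that its matrix $B$ is computed from $W^{(L)}$. Let $\bar X_d$ be the conditional mean of $X_{L,d}$ under $R_L$ given the states before time $L+d$, and let $\bar X_*=0$. Set

$$M=R_L\prod_d\sigma_{L,d}^{-1}\exp\big[\tfrac12(1-\sigma_{L,d}^{-2})X_{L,d}^2-\tfrac12(\sigma_{L,d}^2-1)\bar X_d^2\big].$$

Conditionally on the earlier states, $\mathbb Ee^{yX_{L,d}}\le e^{y\bar X_d+y^2/2}$. Integrating over $y\sim\mathcal N(0,1-\sigma_{L,d}^{-2})$ shows that each factor in the product has conditional mean at most one. So $M$ has mass at most one.

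Column $L$ of this $B$ vanishes. Hence $\bar X_d=(\eta^3BW^{(L)}+\mathcal E)_{L+d,L}$, and $\sum_d\bar X_d^2\lesssim\eta^2$ on regular recordings. Applying (S8) to $R_L$ gives (S9).

**(iv) Summing over one unobserved state.** For $k<L$, the ratio $f_k/f_{k+1}$ is a Gaussian conditional density:

$$\frac{f_k}{f_{k+1}}=\det(I+\Gamma)^{1/2}\exp\big[b\cdot X_k-\tfrac12X_k^\top\Gamma X_k-\tfrac12b^\top(I+\Gamma)^{-1}b\big].$$

The matrix $\Gamma$ is diagonal. For $d\ne n-k$ we have $b_d=\mu_dX_{k+1,d}$ and $\Gamma_{dd}=\mu_d^2-1+\sigma_{k,d}^{-2}\in[0,1]$. For $d=n-k$ we have $b_d=0$ and $\Gamma_{dd}\in[-\mu^2,0]$.

Let $\zeta_k$ be the average of this ratio over a uniform $s_k$. Let primes denote restriction to $\{*,k+1,\dots,n\}$, with lag $d$ identified with index $k+d$. We claim that, if these later states are regular,

$$\log\zeta_k=\tfrac12\eta^3y_k^\top W'y_k+O_*(\eta^2),\qquad y_k=(I+\Gamma)^{-1}b.\tag{S10}$$

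Put $\Phi(z)=\mathbb Ee^{z\cdot X_k}=\prod_i\cosh(\eta^3z\cdot x_i')$. For complex $z$ with $|z|\lesssim\eta^{-1}$, all arguments are $\lesssim\eta$, and (c) gives

$$\Phi(z)=\exp\big[\tfrac12z^\top Q'z+O_*(\eta^2)\big].$$

For every $z$ we also have $|\Phi(z)|\le\exp[\frac12(\operatorname{Re}z)^\top Q'\operatorname{Re}z]$.

Let $y=(I+\Gamma Q')^{-1}b$ and $w=Q'y$, so that $|y|\lesssim\eta^{-1}$. Let $\xi=(-\Gamma)^{1/2}g$ with $g$ standard normal. Only the coordinate $n-k$ of $\xi$ can have a real part. Completing the square gives

$$\mathbb E\,e^{b\cdot X_k-X_k^\top\Gamma X_k/2}=e^{b\cdot w/2}\,\mathbb E_g\big[e^{-y\cdot w/2-\xi\cdot w}\,\Phi(y+\xi)\big].$$

For $|g|\le K^2\eta^{-1}$, the bracket equals $e^{\xi^\top Q'\xi/2}(1+O_*(\eta^2))$. For all $g$, both the bracket and $e^{\xi^\top Q'\xi/2}$ have modulus at most $e^{\mu^2g_{n-k}^2/2}$. This bound is square integrable, because $\mu^2\le4/\pi^2<1/2$. The remaining $g$ therefore contribute at most $Ce^{-K^4\eta^{-2}/8}$, which is negligible against $\eta^2 2^{-n}$.

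The matrix $Q'-I$ has zero diagonal and Frobenius norm $\lesssim\eta$. Expanding the Gaussian determinants shows that $e^{\xi^\top Q'\xi/2}$ and its modulus both have mean $\det(I+\Gamma)^{-1/2}(1+O_*(\eta^2))$. Finally, by (b),

$$b\cdot w=b^\top(Q'^{-1}+\Gamma)^{-1}b=b^\top(I+\Gamma)^{-1}b+\eta^3y_k^\top W'y_k+O_*(\eta^2).$$

This proves (S10).

**(v) Conclusion.** The polynomial $\sum_{k<L}\eta^3y_k^\top W'y_k$ is tame and odd. It vanishes when the indices $0,\dots,L$ are deleted. By (F2), $\prod_{k<L}\zeta_k\to1$ in $R$-probability. The product

$$\mathcal K=\prod_{k<L}\frac{2^{-N}f_k}{\zeta_kf_{k+1}}$$

is an exactly normalized law for $s_0,\dots,s_{L-1}$ given the recording. By (S8), (S9) and (F2), $M\mathcal K/R\to1$ in $R$-probability. Since $M\mathcal K$ has mass at most one,

$$\sum|R-M\mathcal K|\le2\,\mathbb E_R(1-M\mathcal K/R)_+\to0.$$

Summing over the unobserved states and using Lemma 2 completes the proof. ∎

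## Supplementary Note 4: Time reversal and proof of Theorem 1

Let $s^r$ be the reversed recording, and put $\ell(s)=\log(M(s)/M(s^r))$. Let $W_-=(W_{u-1,v-1})$ and $W_+=(W_{uv})$ for $L<u,v\le n$. Define

$$\Lambda=\frac{\mu^2\eta^3}{6}\operatorname{tr}(W_--W_+)^3=\frac{\mu^2N}{6}\operatorname{tr}D^3.$$

By Lemmas 2 and 4, limits in law of functions of the recording are the same under $R$, $\mathsf P$ and $M$.

**(i) The odd part of the likelihood.** Equation (S9) applies whp to both $s$ and $s^r$. We compare its three terms.

Replacing $\sigma^2_{L,d}$ by $(1-\mu_d^2)^{-1}$ changes $\log f_L$ by $\lesssim n\rho^{2L}\to0$. The result is the relative density of stationary Gaussian autoregressive chains, which is invariant under reversal.

The matrix $\mathsf W^{(L)}$ can be coupled to its stationary version with an error $O(n\rho^L)$ in every $L^p$. By (2), this is smaller than every power of $N$. So the Gaussian means of $H_4$ in the two directions differ by $o(1)$. By (F1), the $H_4$ terms cancel up to $o_P(1)$.

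In $H_3$ we may delete the index $*$, by (F2). This leaves

$$\eta^3\Big(\frac{\mu^3}{3}\operatorname{tr}W_-^3-\frac{\mu^2}{2}\operatorname{tr}W_-^2W_+\Big).$$

Reversal exchanges $W_-$ and $W_+$, up to a common permutation. Each of them arises from the recorded block by deleting one index, so (F2) gives $\eta^3(\operatorname{tr}W_-^3-\operatorname{tr}W_+^3)=o_P(1)$. Therefore

$$\ell=\frac{\mu^2\eta^3}{2}\big(\operatorname{tr}W_-W_+^2-\operatorname{tr}W_-^2W_+\big)+o_P(1)=\Lambda+o_P(1).$$

**(ii) The Gaussian variance.** In the stationary version, different diagonals of $\mathcal D=\mathsf W_--\mathsf W_+$ are independent. Each has autocovariance

$$\gamma(0)=\frac2{1+\mu},\qquad\gamma(k)=-\mu^{|k|-1}\frac{1-\mu}{1+\mu}\quad(k\ne0).$$

Apply Wick's formula to $\operatorname{tr}\mathcal D^3=6\sum_{u<v<w}\mathcal D_{uv}\mathcal D_{vw}\mathcal D_{uw}$. Contractions within a triangle give $6\sum_{u,d}\gamma(d)\mathcal D_{u,u+2d}$, which has variance $O(t)$.

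A complete pairing between two triangles must match their longest sides. Suppose the short sides have lengths $d,d'$ and the triangles are offset by $k$. Matching the short sides crosswise has weight $\gamma(k)\gamma(k+d')\gamma(k-d)$, and these pairings contribute $O(t)$ in total. Matching them in order means that the triangles are translates, and has weight $\gamma(k)^3$. Thus

$$\operatorname{Var}\operatorname{tr}\mathcal D^3=6t^3\sum_{k\in\mathbb Z}\gamma(k)^3+O(t^2),\qquad\sum_{k\in\mathbb Z}\gamma(k)^3=\frac6{(1+\mu)(1+\mu+\mu^2)}.$$

So $\Lambda(\mathsf W)$ has mean zero and variance $\sigma_N^2=\kappa t^3/N+o(1)$.

We use the second-order Poincaré inequality [21, Theorem 2.2]. Let $f$ be a $C^2$ function of independent standard normals, with finite fourth moment and variance $\sigma^2$. Its total variation distance from the matching normal law is at most

$$2\sqrt5\,\sigma^{-2}\big(\mathbb E|\nabla f|^4\big)^{1/4}\big(\mathbb E\|\nabla^2f\|^4\big)^{1/4}.$$

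For $\Lambda(\mathsf W)$ this is $\lesssim\eta/\sigma_N^2$, by (S7). Lemma 3 now gives constants $|\delta_N|\le Cn^3/N$ such that $(\Lambda-\delta_N)/\sigma_N\Rightarrow\mathcal N(0,1)$ when $c>0$. When $c=0$, it gives $\Lambda=o_P(1)$.

**(iii) The mean.** Since $\ell$ is odd under reversal, every function $g$ satisfies

$$\sum_sM(s)\,g(-\ell(s))=\sum_sM(s)\,e^{-\ell(s)}g(\ell(s)).$$

Let $0<c<\infty$, and pass to a subsequence along which $\delta_N\to\delta$. Taking $g$ continuous with compact support shows that the density $p$ of $\mathcal N(\delta,\kappa c)$ obeys $p(-x)=e^{-x}p(x)$. This forces $\delta=\kappa c/2$. For every finite $c$, we conclude that

$$\mathrm{TV}(\mathsf P,\mathsf P^r)=\sum M\,(1-e^{-\ell})_++o(1)\to\operatorname{erf}\sqrt{\kappa c/8}.$$

For $0<c<\infty$, the error of the sign test tends to $\Pr(\mathcal N(\kappa c/2,\kappa c)<0)$, which equals the optimal value. For $c=0$, every test has limiting error $1/2$.

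To obtain (5), note that $\mathsf P/M\to1$ in $M$-probability. Every event $\Omega$ satisfies $M(\Omega)\le M(\ell>x)+e^xM(\Omega^r)$. Since $\ell$ is tight, it follows that $\mathsf P(s^r)/M(s^r)\to1$ in $M$-probability as well.

If $c=\infty$, then $M(\ell<-\sigma_N)\le e^{-\sigma_N}\to0$. Together with the normal limit, this forces $\delta_N/\sigma_N\to+\infty$. Hence $\Lambda>0$ whp, and $\mathrm{TV}(\mathsf P,\mathsf P^r)\to1$. ∎

## Supplementary Note 5: The steady state at high temperature

We use a gradient estimate of Bakry–Émery type. Fix $J$, and let $\mathcal P$ be the transition operator. Let $s^{[j]}$ be $s$ with spin $j$ flipped, and put

$$|\nabla f|^2(s)=\tfrac14\sum_j\big(f(s^{[j]})-f(s)\big)^2.$$

Let $\chi_i$ be the standardized spins under the product law $\mathcal P(s,\cdot)$. The density of $\mathcal P(s^{[j]},\cdot)$ relative to this law is $\prod_i(1+U_{ij}\chi_i)$, where

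$$U_{ij}=\frac{\sinh\epsilon_{ij}}{\cosh(\beta(Js)_i+\epsilon_{ij})}=\frac{\epsilon_{ij}}{\cosh(\beta(Js)_i)}+O(\epsilon_{ij}^2),\qquad\epsilon_{ij}=-2\beta J_{ij}s_j.$$

All row and column sums of $(J_{ij}^2)$ are at most $\|J\|^2$. By the Schur test, $\|U\|\le C\beta\|J\|$ whenever $\beta\|J\|\le1$. Moreover, $\|J\|\le J_0+3\Delta J$ whp. For small $c_0$ we therefore have $\lambda<1$ and, whp, $\|U\|^2\le1/2$ for all $s$.

Expand $f$ in the orthonormal basis $\prod_{i\in I}\chi_i$. Then

$$\mathcal Pf(s^{[j]})-\mathcal Pf(s)=\sum_{I\ne\emptyset}\hat f(I)\prod_{i\in I}U_{ij}.$$

The block $|I|=k$ of this linear map is a submatrix of $U^{\otimes k}$. By the Efron–Stein inequality,

$$|\nabla\mathcal Pf|^2(s)\le\tfrac14\sum_{k\ge1}\|U\|^{2k}\operatorname{Var}_{\mathcal P(s,\cdot)}f\le\tfrac14\,\mathcal P|\nabla f|^2(s).$$

For $|f|\le1$, the oscillation of $\mathcal P^Lf$ is thus at most $2N^{3/2}2^{-L}\to0$. So the stationary recording is within $o(1)$ in total variation of the recording in Theorem 1. The conclusions transfer, with (5) following from tightness as in Note 4.

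In the steady state, an initial segment of a reversed recording has the law of a shorter reversed recording. Hence $\mathrm{TV}(\mathsf P,\mathsf P^r)$ is nondecreasing in $t$. This removes the upper bound on $t$ and proves Theorem 2. ∎

## Supplementary Note 6: The ordered phase

Here $t$ is fixed, so $n\lesssim1$.

**(i) Mean-field recursion.** For a set $I$ of positive times, let

$$\mathcal M_I(m,q)=\mathbb E\prod_{u\in I}\phi(j_0m_{u-1}+z_u),$$

where $z$ is a centered Gaussian vector with covariances $q_{u-1,v-1}$. The recursion of [6] is $m_u=\mathcal M_{\{u\}}$ and $q_{uv}=\mathcal M_{\{u,v\}}$ for $u\ne v$. Its boundary values are $m_0=1$, $q_{0v}=m_v$ and $q_{uu}=1$.

The map for $m$ is increasing and strictly concave on $[0,1]$. It vanishes at zero with slope $\lambda>1$. So $m_u$ tends to a fixed point $m_\infty>0$, where the slope is below one.

At $m_\infty$, the map for $q$ is increasing on $[-1,1]$. Its Hermite expansion is $\sum_k\alpha_k^2q^k$, with $\alpha_0=m_\infty$ and $\sum_k\alpha_k^2<1$. It therefore has a single fixed point $q_\infty$, which lies in $(0,1)$, has slope below one and attracts $[-1,1]$. Thus $m_u$ and $q_{uv}$ converge exponentially in $u$, uniformly in $v>u$.

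**(ii) Fluctuations.** Let $\hat m_u$ and $\hat q_{uv}$ be the empirical magnetizations and overlaps. We reveal $J$ along the Gram–Schmidt basis of $s_0,s_1,\dots$, as in [22]. This gives the exact representation

$$s_{i,u}=\operatorname{sign}\Big(j_0\hat m_{u-1}+\sum_{v\le u}\hat{\mathsf C}_{uv}g_{i,v}-\varepsilon_{i,u}\Big).$$

Here $\hat{\mathsf C}$ is a Cholesky factor of $(\hat q_{u-1,v-1})$. The $g_{i,v}$ are standard normal, the $\varepsilon_{i,u}$ have distribution function $(1+\phi)/2$, and all of them are independent. Define $s^0_{i,u}$ by the same formula with the mean-field parameters. These histories are independent and identically distributed over $i$.

Boolean combinations of boundedly many half-spaces in $(g_i,\varepsilon_i)\in\mathbb R^{2n}$ form a class of VC dimension $O(n)$. We use the relative Vapnik–Chervonenkis inequality [23, Theorem 5.1]. It implies that whp, simultaneously for all sets in the class, a set of probability $p$ has empirical frequency

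$$p+O\Big(\sqrt{pn\log N/N}+n\log N/N\Big).\tag{S11}$$

Thus $(\hat m,\hat q)$ satisfies the mean-field recursion up to $O_*(N^{-1/2})$ per step. The recursion is Lipschitz, and it contracts near its orbit after a bounded number of steps. Hence all entries of $(\hat m,\hat q)-(m,q)$ are $O_*(N^{-1/2})$.

The Cholesky factors are equally close, because the smallest eigenvalue of $q$ is at least $1/(Cn)$. Indeed, conditioning on the Gaussian fields gives

$$y^\top qy\ge C^{-1}\sum_{u\ge1}y_u^2+\Big(\sum_{u\ge0}y_um_u\Big)^2.$$

Since $\varepsilon$ has a bounded density, such a change of parameters alters each half-space by a set of probability $O_*(N^{-1/2})$. Applying (S11) to these differences gives, uniformly for bounded $|I|$,

$$\frac1{\sqrt N}\sum_i\Big(\prod_{u\in I}s_{i,u}-\prod_{u\in I}s^0_{i,u}\Big)=\sqrt N\big(\mathcal M_I(\hat m,\hat q)-\mathcal M_I(m,q)\big)+O_*(N^{-1/4}).\tag{S12}$$

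**(iii) An irreversible pair of observables.** Fix integers $p,T\ge1$. For large $t$, the recording contains four blocks $\{u_l,\dots,u_l+T\}$ and a set $I_p$ of $p$ times, all disjoint. Define

$$\Xi_k^{(p)}=\frac1{2\sqrt N}\sum_i(s_{i,u_1+k}-s_{i,u_2+k})(s_{i,u_3+k}-s_{i,u_4+k})\prod_{u\in I_p}s_{i,u}.$$

Define $\Xi_k^{(0)}$ in the same way without the last product. Let $\xi_k^{(p)}$ and $\xi_k^{(0)}$ be these statistics for $s^0$. With $\chi(y)=\mathbb E\phi(y+\sqrt{1-q_\infty}\,z)$ and $\zeta\sim\mathcal N(j_0m_\infty,q_\infty)$, put

$$r_p=\mathbb E\big[\chi'(\zeta)^2\chi(\zeta)^p\big],\qquad w_p=\mathbb E\big[(1-\chi(\zeta)^2)^2\chi(\zeta)^p\big].$$

Expand the right side of (S12) to first order at the fixed point. By antisymmetry, the only nonzero derivatives are those in the four covariances that link the first pair of times to the second. By Gaussian integration by parts, they equal $\pm r_p$. Hence, for $0\le k\le T$,

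$$\Xi_k^{(p)}=r_p\Xi_{k-1}^{(0)}+\xi_k^{(p)}+o_P(1),\qquad\Xi_k^{(0)}=r_0\Xi_{k-1}^{(0)}+\xi_k^{(0)}+o_P(1).\tag{S13}$$

Here $r_0<1$ is the slope at $q_\infty$. The second relation holds uniformly back to $k=-\lfloor L/2\rfloor$. Iterating it shows that $\Xi_{-1}^{(0)}$ is tight, uniformly in $T$.

In the stationary mean-field law, the spins at distinct times are independent given $\zeta$, with mean $\chi(\zeta)$. By the central limit theorem, the pairs $(\xi_k^{(0)},\xi_k^{(p)})$, $0\le k\le T$, converge to independent centered Gaussian pairs. Their variances are $w_0$ and their covariance is $w_p$. Consider

$$\mathcal S=\frac1T\sum_{k=1}^T\big(\Xi_k^{(p)}\Xi_{k-1}^{(0)}-\Xi_{k-1}^{(p)}\Xi_k^{(0)}\big).$$

Let $N\to\infty$ and then $T\to\infty$. By the ergodic theorem for the autoregression (S13), $\mathcal S$ converges in probability to

$$\frac{r_pw_0}{1-r_0^2}-r_0\Big(\frac{r_pr_0w_0}{1-r_0^2}+w_p\Big)=r_pw_0-r_0w_p.$$

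On the reversed recording, $\mathcal S$ equals minus the same statistic for the reflected blocks. It therefore has the opposite limit.

It remains to find a $p$ for which this limit is nonzero. Suppose that it vanishes for every $p$. The function $\chi$ is bounded and strictly increasing, and $\zeta$ has full support. Polynomial approximation then gives $w_0\chi'^2=r_0(1-\chi^2)^2$ on $\mathbb R$. Since $\chi(0)=0$, it follows that $\chi(y)=\tanh(y\sqrt{r_0/w_0})$.

This is impossible. As a Gaussian convolution of a bounded function, $\chi$ extends to an entire function, whereas $\tanh$ has poles. So for some $p$, the sign of $\mathcal S$ identifies the direction of time with an error that vanishes in the iterated limit. This proves Theorem 3. ∎
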